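# Tight Iteration Bounds for Accelerated Alternating Minimization in Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual accelerated alternating minimization (PD-AAM) is known to solve multimarginal optimal transport with $m$ marginals on $n$ points, and largest cost one, to accuracy $\varepsilon$ in $\widetilde O(m^2\sqrt n/\varepsilon)$ iterations. We prove that its worst-case iteration count in exact arithmetic is $\Theta(m^{3/2}\sqrt{n\ln n}/\varepsilon)$. This holds for all $m\ge2$, $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, where $n_0$ and $\varepsilon_0$ are absolute constants. For $m=2$ the lower bound is attained on an explicit instance that Sinkhorn's algorithm solves in two updates. For $m\ge3$ it comes from an oscillation that the exact line search sustains and that follows Boole's map $w\mapsto w-1/w$. Finally, for $m=4$, small $\varepsilon$ and $n\ge\varepsilon^{-7}$, we give an instance that requires $\Omega(\varepsilon^{-2}\ln n)$ iterations however the blocks are chosen after the first step.

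## I. Introduction

Multimarginal optimal transport (MOT) asks for the cheapest coupling of $m$ probability distributions. It appears in economics, in density functional theory and in the computation of Wasserstein barycenters [1], [2]. A standard numerical approach adds an entropic penalty [3] and minimizes the dual objective over one block of variables at a time. For distributions on $n$ points and costs in $[0,1]$, the resulting multimarginal Sinkhorn algorithm reaches accuracy $\varepsilon$ in $\widetilde O(m^3/\varepsilon^2)$ iterations [4].

Tupitsa, Dvurechensky, Gasnikov and Uribe [5] applied the PD-AAM method of [6] to this dual problem and obtained $\widetilde O(m^2\sqrt n/\varepsilon)$ iterations. Other algorithms have since reduced the dependence on $n$. The accelerated method of [4] pays a factor $n^{1/3}\varepsilon^{-4/3}$. Augustino et al. [7] use box-simplex games and packing programs to obtain $\widetilde O(m^3n^m/\varepsilon)$ deterministic and $\widetilde O(m^2n^m/\varepsilon)$ randomized arithmetic operations.

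These results leave open how fast PD-AAM itself is. The method is monotone and uses no Lipschitz constant, and each iteration contains an exact line search and a full Sinkhorn update. One might therefore suspect that the factor $\sqrt n$ comes only from the analysis.

The closest negative result we know is that of Lin, Ho and Jordan [8], who show that dual solutions can have Euclidean norm $\Omega(\sqrt n)$. This limits a proof technique, but it gives no lower bound on the number of iterations. The lower bounds of [7] count queries to the cost tensor, and those of [9] concern the unaccelerated Sinkhorn algorithm.

We make three contributions. All are in exact arithmetic with largest cost one. The lower bounds assume that $n$ is above, and $\varepsilon$ below, an absolute constant.

- We show that the algorithm of [5] takes $\Theta(m^{3/2}\sqrt{n\ln n}/\varepsilon)$ iterations in the worst case. Thus the bound of [5] can be improved by a factor $\sqrt m$ and no further.
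- We show that the lower bound is independent of the stopping test and of the primal weights. Until that time, the dual error exceeds $\varepsilon$, and so does the marginal error of every average of the primal iterates. For $m\ge3$, the standard rounding of any such average is not an $\varepsilon$-solution. For $m=2$, two Sinkhorn updates solve the hard instance.
- For $m=4$ and $n\ge\varepsilon^{-7}$, we prove a lower bound $\Omega(\varepsilon^{-2}\ln n)$ that allows arbitrary block choices after the first step. It covers the cyclic rule and the usual greedy rules. With any of these, PD-AAM has no dimension-free rate with a better power of $\varepsilon$ than Sinkhorn's algorithm.

Section II recalls the problem and the algorithm. Section III builds the main instance and analyzes the iterates on it. Section IV proves the matching bounds, Section V treats other block rules, and Section VI concludes.

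## II. The Regularized Problem and the Algorithm

Let $m,n\ge2$ and $0<\varepsilon\le1/4$. The data are probability vectors $p_1,\dots,p_m\in\mathbb R^n$ and a tensor $C\ge0$ indexed by $i\in\{1,\dots,n\}^m$, normalized by $\|C\|_\infty=1$. Write $p_k(X)$ for the $k$-th marginal of a tensor $X$. The MOT problem is to minimize $\langle C,X\rangle$ over $X\ge0$ with $p_k(X)=p_k$ for all $k$. An *$\varepsilon$-solution* is a feasible tensor whose cost is within $\varepsilon$ of the minimum.

We use the parameters of [5]:
$$\gamma=\frac{\varepsilon}{2m\ln n},\qquad \ell=\frac1\gamma,\qquad \tilde p_k=\Big(1-\frac{\varepsilon}{32m}\Big)p_k+\frac{\varepsilon}{32mn}\mathbf 1 .$$
Every probability vector with entries at least $\varepsilon/(32mn)$ arises as a $\tilde p_k$, so we specify instances through $\tilde p_k$. Note that $\sum_k\|p_k-\tilde p_k\|_1\le\varepsilon/16$.

The regularized objective is $F(X)=\langle C,X\rangle+\gamma\langle X,\ln X\rangle$, and the residual is $\mathcal R(X)=(p_k(X)-\tilde p_k)_{k\le m}$. The dual objective is $\gamma\Phi$, where for $U=(u_1,\dots,u_m)$
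$$\Phi(U)=\ln\sum_i\exp\Big(\sum_ku_k(i_k)-\ell C_i\Big)-\sum_k\langle u_k,\tilde p_k\rangle .$$
Let $X(U)$ be the probability tensor proportional to the exponentials in this sum. Then $\nabla\Phi(U)=\mathcal R(X(U))$. For every probability tensor $X$, the Gibbs variational principle gives
$$\ell F(X)+\Phi(U)\ge\langle U,\mathcal R(X)\rangle,\quad\text{with equality for }X=X(U).\tag{1}$$

Adding a constant to a block $u_k$ changes neither $\Phi$ nor $X(U)$. Running PD-AAM on $\Phi$ instead of $\gamma\Phi$ only rescales its weights, so the method reads as follows.

**Algorithm 1** ([5, Algorithms 1 and 3]). Set $A_0=0$ and $\eta^0=\zeta^0=0$. For $t=0,1,\dots$:

1. Let $\theta^t=\eta^t+\beta_t(\zeta^t-\eta^t)$, where $\beta_t\in[0,1]$ minimizes $\psi(\beta)=\Phi(\eta^t+\beta(\zeta^t-\eta^t))$. Put $g^t=\nabla\Phi(\theta^t)$.
2. Choose a block $I_t$ maximizing $\|g^t_k\|_2$ over $k$.
3. Obtain $\eta^{t+1}$ from $\theta^t$ by minimizing $\Phi$ over block $I_t$. Put $\Delta_t=\Phi(\theta^t)-\Phi(\eta^{t+1})$.
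4. Let $a_{t+1}$ be the largest root of $a^2\|g^t\|_2^2=2\Delta_t(A_t+a)$. Put $A_{t+1}=A_t+a_{t+1}$ and $\zeta^{t+1}=\zeta^t-a_{t+1}g^t$.

With $\hat X^t=A_t^{-1}\sum_{j<t}a_{j+1}X(\theta^j)$, the method stops when
$$2\|\mathcal R(\hat X^t)\|_1+F(\hat X^t)+\gamma\Phi(\eta^t)\le\varepsilon/2.\tag{2}$$
It then rounds $\hat X^t$ as in [10], [4]. For each $k$ in turn, the slices whose mass exceeds the corresponding entry of $p_k$ are scaled down to that entry. The normalized tensor product of the $m$ remaining deficits is then added. If some $g^t$ vanishes, we stop and round $X(\theta^t)$ instead.

Let $\mathcal H_t$ be the convex hull of the tensors $X(\theta^j)$ and $X(\eta^{j+1})$ with $j<t$. We call the run *stalled at time $t$* if
$$\gamma\big(\Phi(\eta^t)-\min\Phi\big)>\varepsilon\qquad\text{and}\qquad\|\mathcal R(\bar X)\|_1>\varepsilon\ \text{ for all }\bar X\in\mathcal H_t .$$
A run stalled at time $t$ is also stalled at all earlier times. The first part of the next lemma follows the argument in [5].

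**Lemma 1.** *The function $\Phi$ has a minimizer with $\|U^*\|_\infty\le\ell$. If the run is stalled at time $t$, then (2) fails.*

*Proof.* A minimizer exists because the kernel $e^{-\ell C}$ and the vectors $\tilde p_k$ are positive. At a minimizer, $\tilde p_k(j)=e^{u_k(j)}Z_j$, where any two of the numbers $Z_j$ differ by a factor of at most $e^\ell$. Hence
$$\max u_k-\min u_k\le\ell+\ln(32mn/\varepsilon)\le2\ell,$$
and centering each block gives the first claim.

By (1) at $U^*$, we have $F(\hat X^t)+\gamma\Phi(\eta^t)\ge-\|\mathcal R(\hat X^t)\|_1$. So the left side of (2) is at least $\|\mathcal R(\hat X^t)\|_1>\varepsilon$. ∎

## III. Instance Design Based on Boole's Map

Our main instance has a long direction along which $\Phi$ decreases linearly. The gradient in this direction is spread over about $mn$ coordinates, so its Euclidean norm is small. A second direction is strongly curved, and its gradient is concentrated on a few points of each block involved.

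To advance along the first direction, the line search creates an error in the second. The greedy rule then spends the block update on removing this error. We will keep the method in this cycle.

### A. Conventions and reduction to two classes

In all constructions we set
$$\sigma=100\varepsilon,\qquad\omega=e^{-\ell/8},\qquad f(s)=\ln\cosh(s/2).$$
Thus $f(s)=s^2/8+O(s^4)$ and $f'(s)=s/4+O(s^3)$.

The constants in $O$, $\Omega$ and $\asymp$ are absolute. Unless stated otherwise, $o(1)$ tends to zero with $\varepsilon$, uniformly in all other parameters.

A term is *negligible* if it is at most $\omega\,(mn/\varepsilon)^{O(1)}$ in absolute value, and $\doteq$ denotes equality up to such a term. Since $\omega=n^{-m/(4\varepsilon)}$, a negligible term is $o((\varepsilon/mn)^k)$ for every fixed $k$. All scales used below lie between fixed powers of $mn/\varepsilon$, so the displayed error terms absorb negligible ones.

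Each cost we construct has $\max C-\min C\le1$. We tacitly add the constant that makes $\max C=1$, which does not affect the iterates.

Choose nonempty proper subsets $S_k\subset\{1,\dots,n\}$, and call $S_k$ and $S_k^c$ the *classes* of block $k$. The *pattern* of a tuple $i$ is the vector $b\in\{0,1\}^m$ with $b_k=1$ exactly when $i_k\in S_k$. Let $W(b)$ be the sum of $e^{-\ell C_i}$ over the tuples with pattern $b$, and put
$$q_k=\tilde p_k(S_k),\qquad\kappa_k=1/|S_k|+1/|S_k^c| .$$

**Lemma 2.** *Suppose that each $\tilde p_k$ is constant on classes, and that the same holds for every marginal of the restriction of $e^{-\ell C}$ to a pattern. Then all iterates have the form $u_k=x_k\mathbf 1_{S_k}+\mathrm{const}$. In the coordinates $x\in\mathbb R^m$,*
$$\Phi(x)=\ln\sum_bW(b)e^{\langle b,x\rangle}-\langle q,x\rangle ,$$
*and this function is strictly convex. With $G_k=\partial\Phi/\partial x_k$, we have $\|g_k\|_2^2=\kappa_kG_k^2$, and Step 4 decreases $x_k(\zeta)$ by $a\kappa_kG_k$.*

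*Proof.* At a point of the stated form, $g_k$ is constant on classes and has sum zero. Its sum over $S_k$ is $G_k$. Therefore
$$g_k=G_k\big(\mathbf 1_{S_k}/|S_k|-\mathbf 1_{S_k^c}/|S_k^c|\big).$$
Step 3 adds $\ln\tilde p_k-\ln p_k(X(\theta))$ to a block, and this vector is also constant on classes. The formulas follow by induction. Strict convexity holds because every $W(b)$ is positive. ∎

From now on, a distribution specified by its masses on classes is uniform within each class.

### B. A starter block

Call block $k$ *independent with reference $\pi_k$* if $i_k$ enters the cost only through an additive term $-\gamma\ln\pi_k(i_k)$, where $\pi_k$ is a probability vector. If $\pi_k(S_k)=\pi$, such a block contributes the summand
$$\ln(1-\pi+\pi e^{x_k})-q_kx_k\tag{3}$$
to $\Phi$. We use one such block to make the first weight large. After the first step it plays no further role.

**Lemma 3.** *Let $\lambda\ge1$, and let $N>0$ be the squared Euclidean norm of the gradient at $U=0$ in blocks $1,\dots,m-1$. Suppose that $N/\kappa_m$ is below a suitable absolute constant. Then one can add an independent block $m$, depending continuously on $N$, such that:*

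- *(i) $\sqrt{N/\kappa_m}<|G_m(0)|<q_m=O(\sqrt{N/\kappa_m})$, so that $I_0=m$;*
- *(ii) $A_1\asymp\lambda/\sqrt{\kappa_mN}$;*
- *(iii) for all $t\ge1$, we have $x_m(\eta^t)=x_m(\zeta^t)=\lambda$ and $g_m^t=0$;*
- *(iv) its cost term lies in $[0,\gamma\lambda+\gamma\ln(n/q_m)]$.*

*Proof.* Write $q=q_m$ and $\delta=1-e^{-\lambda}$, and set $\pi=qe^{-\lambda}/(1-\delta q)$. Then (3) is minimized at $\lambda$. Its derivative at $0$ is
$$-(q-\pi)=-\frac{\delta q(1-q)}{1-\delta q},$$
and its decrease from $0$ to $\lambda$ is $\Delta=q\lambda+\ln(1-\delta q)$.

If $I_0=m$, then $a_1=2\Delta/(\kappa_m(q-\pi)^2+N)$. So $x_m(\zeta^1)=a_1\kappa_m(q-\pi)$ equals $\lambda$ exactly when
$$N/\kappa_m=\Xi(q):=(q-\pi)\big(2\Delta/\lambda-(q-\pi)\big).$$

We have $\Xi(q)=q^2H(q,\delta,1/\lambda)$, where $H$ is smooth on $[0,\frac12]\times[0,1]^2$. Moreover,
$$H(0,\delta,1/\lambda)=(1-e^{-2\lambda})\Big(1-\frac{\tanh(\lambda/2)}{\lambda/2}\Big)$$
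is bounded away from zero for $\lambda\ge1$. Hence $\sqrt\Xi$ has derivative $\asymp1$ on an interval $(0,q_0]$, where $q_0\le1/2$ is absolute. Inverting it gives a solution $q\asymp\sqrt{N/\kappa_m}$ that is continuous in $N$.

Strict convexity of (3) gives $\Delta<\lambda(q-\pi)$. Thus $\Xi(q)<(q-\pi)^2$, which proves (i). Then $a_1=\lambda/(\kappa_m(q-\pi))$ gives (ii). At time $1$ both sequences are at the minimizer of (3), and they stay there, which is (iii). Finally, (iv) follows from $\pi\ge qe^{-\lambda}$ and $1-\pi\ge q$. ∎

### C. The instance

Let $m\ge3$ and $n\ge8$. Put $d=\lfloor(m-1)/2\rfloor$ and $r=m-1-d$. We call blocks $1,\dots,d$ *drivers* and blocks $d+1,\dots,m-1$ *followers*. Their classes and target masses are:

| Blocks | Class size | Target mass $q_k$ |
|---|---|---|
| driver $1$ | $\lvert S_1\rvert=2$ | $1/2$ |
| drivers $2,\dots,d$ | $\lvert S_k\rvert=4$ | $1/2$ |
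| followers | $\lvert S_k^c\rvert=2\lfloor n/4\rfloor$ | $(1/2-\sigma)/r$ |

The followers have a common value $\kappa_k=\kappa\asymp1/n$. Also $\kappa_k\le\frac34\kappa_1$ for $2\le k\le m-1$. Define
$$K=\sum_{k\le d}\kappa_k,\qquad\mu=\frac\kappa r,\qquad L=K+\mu,$$
$$\bar\mu=\frac{\mu K}L,\qquad\chi=\frac{K-\kappa_1}L,\qquad\Gamma=\sigma\sqrt{\frac\mu L}.$$
Then $L\asymp r\asymp m$, $\bar\mu\asymp\mu\asymp1/(mn)$, $\mu\le L/2$ and $0\le\chi<1$.

The instance has a parameter $\tau\in J_0=[\tau_0,\tau_0+\Gamma]$, where $\tau_0$ is defined by $f'(\tau_0)=-\mu\sigma/L$. For small $\varepsilon$ we have $|\tau|\le3\Gamma$ on $J_0$.

The *core cost* depends on the first $m-1$ indices and is defined as follows.

- The *good patterns* are $0$, with weight $W=1/2$, and $(\mathbf 1_d,e_j)$ for $j\le r$, with weight $W=e^\tau/(2r)$. Here $e_j$ is the $j$-th unit vector in $\{0,1\}^r$. On each good pattern the cost is the constant that produces this weight. It lies in $[0,\gamma\ln n^{2m}]=[0,\varepsilon]$.
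- Color half of $S_1$ and half of $S_{m-1}^c$ red, and the other halves blue. A tuple with pattern $(\mathbf 1_d,0)$ is a *shortcut* if $i_1$ and $i_{m-1}$ have the same color. Shortcuts cost $1/4$.
- All other tuples cost $1/2$.

Lemma 2 applies to this cost. The weights $W$ are invariant under permutations of the followers and under permutations of drivers $2,\dots,d$. So, while only blocks $1$ and $m$ are selected, the followers share one coordinate $y$, and $x_2=\dots=x_d$. Put
$$V=\sum_{k=2}^dx_k,\qquad s=\tau+x_1+V+y,\qquad\mathcal D=\Big\{|x_1|+|V|\le\frac\ell{10},\ y\le0\Big\}.$$

On $\mathcal D$, the tensor $X(U)$ has mass at most $2n^me^{-\ell/4+\ell/10}\le\omega$ outside the good patterns. Summing over the good patterns shows that, on $\mathcal D$, the core part of $\Phi$ satisfies
$$\Phi\doteq f(s)+\sigma y+\mathrm{const},\qquad G_k\doteq\begin{cases}f'(s)&\text{for drivers},\\(f'(s)+\sigma)/r&\text{for followers}.\end{cases}\tag{4}$$
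The squared norm of the core gradient is therefore, up to a negligible term,
$$Kf'(s)^2+\mu(f'(s)+\sigma)^2=L\big(f'(s)+\mu\sigma/L\big)^2+\bar\mu\sigma^2.\tag{5}$$

At the origin $s=\tau$, so $N\asymp\mu\sigma^2$. Add block $m$ by Lemma 3, with $\lambda=1$ and the class sizes of a follower. Then $q_m\ge\sigma/(2\sqrt r)\ge\varepsilon/m$. So $\tilde p_m$ is admissible, and the added cost is $o(1)$. Moreover,
$$A_1\asymp\frac{n\sqrt m}\sigma,\qquad A_1=o(A_*),\qquad\text{where }A_*:=\frac{\ell}{1000\mu\sigma}.\tag{6}$$

### D. Analysis of one iteration

We drop the time index and mark the next iterate by a prime. Define
$$z=s(\zeta),\qquad D=y(\eta)-y(\zeta),\qquad E=D+\frac{\mu z}L,\qquad Q=V(\zeta)-\chi z .$$
Suppose that $\theta\in\mathcal D$ and that block $1$ or $m$ is selected. With $G=f'(s(\theta))$, Lemma 2 and (4) give $D'\doteq(1-\beta)D+a\mu(G+\sigma)$ and
$$z'\doteq z-a(LG+\mu\sigma),\qquad E'\doteq E-\beta D+a\bar\mu\sigma,\qquad Q'\doteq Q+a\chi\mu\sigma.\tag{7}$$

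For $t\ge1$ and $E>0$, define also
$$\nu=\frac2{\sqrt{AL}},\qquad w=z\sqrt{\frac{\nu}{4\sigma E}},\qquad Y=V(\eta)+\chi\nu z .$$
We call the state *regular* if only block $1$ has been selected since the first step and the following hold:

- (a) $\frac15\le E/(\bar\mu\sigma A)\le2$;
- (b) $|s(\eta)|\le3\Gamma$;
- (c) $-6\mu\sigma A\le y(\eta)\le0$;
- (d) $|Q|\le2\mu\sigma A$;
- (e) $|Y|\le\ell/100$.

**Lemma 4.** *Let $\varepsilon$ be sufficiently small. Suppose that the state is regular, that $A\le A_*$, and that $0.6\le|w|\le0.8$. Then $\eta,\theta,\eta'\in\mathcal D$, the next state is regular, and*
$$w'=w-\frac1w+o(1),\qquad\sqrt{A'}\le\sqrt A+\frac2{\sqrt L}.$$

*Proof.* **Scales.** Since $A\ge A_1$, (6) gives $\nu=o(1)$. Put $\rho=\nu|z|$. By (a),
$$\rho^2=4\nu\sigma Ew^2\asymp\nu\mu\sigma^2A=4\Gamma^2/\nu .$$
Together with $A\le A_*$, this yields
$$\frac{\mu\sigma}L\le\Gamma\asymp\rho\sqrt\nu,\qquad\frac{\rho^2}\nu=O(\sigma\ell).\tag{8}$$
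It also yields
$$\rho^2=O\big(\mu\sigma^2\sqrt{A_*/L}\big)=O\big(\varepsilon\sqrt{\ln n/(mn)}\big).$$
Thus $\xi:=\sqrt\nu+\rho^2=o(1)$. Furthermore $\mu|z|/(LE)\asymp\mu\sigma/(L\rho)=o(1)$, so $D=(1+o(1))E>0$.

**Line search.** Conditions (b), (c) and (e) give
$$|x_1(\eta)|+|V(\eta)|\le2|V(\eta)|+|y(\eta)|+o(1)\le0.03\,\ell .$$
As $\beta$ runs through $[0,4\nu]$, the coordinate $s$ changes by $o(1)$, the coordinate $y$ decreases by $o(\ell)$, and $V$ changes by $o(\ell)$ because of (d). This part of the segment therefore lies in $\mathcal D$, even after a further change of $x_1$ by $o(1)$.

On this part of the segment $s=\beta z+O(\Gamma)$. By (4),
$$\psi'(\beta)\doteq f'(s)\,(z-s(\eta))-\sigma D=\frac{z^2}4\Big(\beta-\frac\nu{w^2}+o(\nu)\Big).$$
Since $1.56<w^{-2}<2.78$ and $\psi$ is convex, the minimizer satisfies
$$\beta=(1+o(1))\frac\nu{w^2},\qquad4G=\beta z+O(\xi\rho),\qquad|G|\asymp\rho.\tag{9}$$

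**Block update.** We have $\|g_1\|_2\doteq\sqrt{\kappa_1}|G|$. Up to a negligible term, every other block has gradient norm at most
$$\sqrt{3\kappa_1/4}\,|G|+\sigma\sqrt{\mu/r}.$$
The last summand is $O(\Gamma)=o(|G|)$, so block $1$ is selected.

By (4), minimization over $x_1$ leads to $s(\eta')=O(\omega)$. Hence $\eta'\in\mathcal D$, condition (b) is preserved, and $\Delta=2G^2(1+O(\xi))$. By (5) and (8), $\|g\|_2^2=LG^2(1+O(\xi))$. Step 4 now gives
$$a=\nu A\,(1+O(\xi))=\frac4{\nu L}(1+O(\xi)),\qquad\nu'=\nu(1+O(\nu)).\tag{10}$$
In particular, $\sqrt{A'}-\sqrt A\le a/(2\sqrt A)\le2/\sqrt L$.

Substituting (8)–(10) into (7), we obtain
$$\nu'z'=\nu z-\beta z+O(\xi\rho).\tag{11}$$
Since $E'=(1+o(1))E$, it follows that $w'=w-1/w+o(1)$.

**Regularity.** Let $\vartheta=E/(\bar\mu\sigma A)$. By (7), (9) and (10),
$$\vartheta'-\vartheta=\nu\big(1-\vartheta(1+w^{-2})+o(1)\big).$$
This increment is $o(1)$. It is positive for $\vartheta\le1/4$ and negative for $\vartheta\ge1$, so (a) is preserved.

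Condition (c) is preserved because $y(\eta')=y(\eta)-\beta D$ and $0\le\beta D\le(5.56+o(1))\mu\sigma a$. Condition (d) is preserved by (7).

For (e), combine $V(\eta')=(1-\beta)V(\eta)+\beta(Q+\chi z)$ with (11). The terms $\beta\chi z$ cancel, leaving
$$Y'=(1-\beta)Y+\beta\big(Q+O(\xi\rho/\nu)\big).$$
By (8),
$$\frac{\xi\rho}\nu=\frac\rho{\sqrt\nu}+\frac{\rho^3}\nu=O\big(\sqrt{\sigma\ell}+\sigma\ell\big)=o(\ell).$$
Also $|Q|\le\ell/500$. So $Y'$ is a convex combination of two numbers of absolute value at most $\ell/100$. ∎

### E. Choice of the parameter

The map $w\mapsto w-1/w$ is Boole's transformation [11]. It has the unstable two-cycle $\pm1/\sqrt2$. We stay near this cycle by the classical interval covering argument, as used in [12].

**Lemma 5.** *Let $\varepsilon$ be sufficiently small, and let $T=\lfloor\frac14\sqrt{LA_*}\rfloor$. There is $\tau\in J_0$ for which the hypotheses of Lemma 4 hold at all times $1\le t\le T$.*

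*Proof.* Apply (7) to the first step, where $D=0$ and $z=\tau$. Since $|\tau|\le3\Gamma=o(\mu\sigma A_1)$, we get $E_1=(1+o(1))\bar\mu\sigma A_1$, and (a)–(d) hold at time $1$. Condition (e) holds whenever $|w_1|\le0.8$, because then $V(\eta^1)=0$ and $\nu_1|z_1|=o(1)$.

Furthermore,
$$z_1\doteq\tau-A_1L\big(f'(\tau)-f'(\tau_0)\big),\qquad|w_1|\asymp|z_1|\,\nu_1^{3/2}/\Gamma .$$
At $\tau=\tau_0$ this gives $|w_1|=o(1)$. At $\tau=\tau_0+\Gamma$ it gives $|w_1|\asymp\nu_1^{-1/2}$, which is large. By continuity, $|w_1|$ maps some closed interval $J_1\subset J_0$ onto $[0.6,0.8]$.

Now let $t<T$. Suppose that the hypotheses hold up to time $t$ on a closed interval $J_t$, and that $|w_t|$ maps $J_t$ onto $[0.6,0.8]$. By Lemma 4, the same blocks are selected for all $\tau\in J_t$. The minimizers in Steps 1 and 3 are unique in the coordinates of Lemma 2, so they depend continuously on $\tau$. Hence $w_{t+1}$ is continuous on $J_t$.

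Lemma 4 gives $|w_{t+1}|>1$ where $|w_t|=0.6$, and $|w_{t+1}|<0.5$ where $|w_t|=0.8$. Therefore $|w_{t+1}|$ maps a closed interval $J_{t+1}\subset J_t$ onto $[0.6,0.8]$. On this interval the new state is regular, and by (6),
$$\sqrt{A_{t+1}}\le\sqrt{A_1}+2T/\sqrt L\le\sqrt{A_*}.$$
This completes the induction, and any $\tau\in J_T$ works. ∎

## IV. Complexity of PD-AAM

Write $T_*=m^{3/2}\sqrt{n\ln n}/\varepsilon$. We begin with the upper bound. It combines the estimate-sequence argument of [6], [13] with Pinsker's inequality, which was used for Sinkhorn's algorithm in [10]. The analysis in [5] pays one factor $m$ for the Lipschitz constant and another for the greedy choice. Only the second is needed.

**Theorem 6.** *For $m,n\ge2$ and $\varepsilon\le1/4$, Algorithm 1 stops after at most $6T_*$ iterations.*

*Proof.* Let $I=I_t$. Each block of $g^t$ has sum zero, so $\|g^t_I\|_2^2\le\frac12\|g^t_I\|_1^2$. By Pinsker's inequality,
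$$\Delta_t=\mathrm{KL}\big(\tilde p_I\,\|\,p_I(X(\theta^t))\big)\ge\tfrac12\|g_I^t\|_1^2\ge\|g^t\|_2^2/m .$$
Hence $a_{t+1}^2\ge2A_{t+1}/m$. It follows that $\sqrt{A_{t+1}}-\sqrt{A_t}\ge1/\sqrt{2m}$, so $A_t\ge t^2/(2m)$.

Consider
$$\mathcal E_t=A_t\Phi(\eta^t)+\ell\sum_{j<t}a_{j+1}F(X(\theta^j))+\tfrac12\|\zeta^t\|_2^2 .$$
Step 4 and the equality case of (1) give
$$\mathcal E_{t+1}-\mathcal E_t=A_t\big(\Phi(\theta^t)-\Phi(\eta^t)\big)-a_{t+1}\langle g^t,\zeta^t-\theta^t\rangle .$$
The line search makes both terms nonpositive, so $\mathcal E_t\le0$.

Note that $\mathcal R(\hat X^t)=-\zeta^t/A_t$. Using (1) at $U^*$ and the convexity of $F$, we find
$$-\|U^*\|_2\|\zeta^t\|_2\le A_t\big(\ell F(\hat X^t)+\Phi(\eta^t)\big)\le-\tfrac12\|\zeta^t\|_2^2 .$$
By Lemma 1, $\|\zeta^t\|_1\le2\sqrt{mn}\,\|U^*\|_2\le2mn\ell$. The left side of (2) is therefore at most $4mn\ell/A_t$. This is at most $\varepsilon/2$ once $t^2\ge32T_*^2$, and $\lceil\sqrt{32}\,T_*\rceil\le6T_*$. ∎

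Below, $c$, $\varepsilon_0$ and $n_0$ denote suitable positive absolute constants.

**Theorem 7.** *For $m\ge3$, $n\ge8$ and $\varepsilon\le\varepsilon_0$, there is an instance on which the run is stalled at a time $T\ge cT_*$. Moreover, rounding any $\bar X\in\mathcal H_T$ does not give an $\varepsilon$-solution.*

*Proof.* Take $\tau$ and $T$ from Lemma 5. Then $T\asymp\sqrt{L\ell/(\mu\sigma)}\asymp T_*$.

**Dual error.** By (c), $y(\eta^T)\ge-0.006\,\ell$. Compare $\eta^T$ with the point of $\mathcal D$ given by $x_1=\ell/20$, $V=0$, $y=-\ell/20-\tau$ and $x_m=1$. By (4), the dual error is at least $0.044\,\sigma-o(\varepsilon)>\varepsilon$.

**Marginal error.** Every $\bar X\in\mathcal H_T$ has mass at most $\omega$ outside the good patterns. The function
$$B(b)=b_1-\sum_{k=d+1}^{m-1}b_k$$
vanishes on good patterns. Under any coupling of the $\tilde p_k$, its mean is $\sigma$. Hence $\|\mathcal R(\bar X)\|_1\ge\sigma-m\omega>\varepsilon$, and the run is stalled.

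**Rounding.** The rounded tensor has marginals $p_k$, and $B\le1$. So its mass outside the good patterns is at least $\sigma-\varepsilon/16$. All but at most $\omega$ of this mass comes from the product of the deficits.

Both $\bar X$ and the $p_k$ are invariant under exchanging the colors in blocks $1$ and $m-1$ simultaneously. The scaling steps preserve this invariance. So the deficit in block $1$ is equal on the two points of $S_1$. Consequently, shortcuts receive exactly half of the product's mass on the pattern $(\mathbf 1_d,0)$. The core cost of the rounded tensor is thus at least
$$\tfrac38(\sigma-\varepsilon/16)-\omega>37\varepsilon .$$

For comparison, put mass $1/2$ on the pattern $0$, mass $(1/2-\sigma)/r$ on each other good pattern, and mass $\sigma$ on the shortcuts. Spread each mass uniformly, and take block $m$ independent with law $\tilde p_m$. This is a coupling of the $\tilde p_k$ with core cost at most $\varepsilon+\sigma/4=26\varepsilon$. Changing each marginal to $p_k$ by a maximal coupling adds at most $\varepsilon/16$. The remaining part of $C$ has the same value on all feasible tensors. Hence the rounded tensor is more than $10\varepsilon$ from optimal. ∎

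For two marginals we use an explicit instance that needs no tuned parameter.

**Theorem 8.** *For $m=2$, $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, there is an instance on which the run is stalled at a time $T\ge c\sqrt{n\ln n}/\varepsilon$. On this instance, one Sinkhorn update of each block minimizes $\Phi$ exactly.*

*Proof.* In this proof, $o(1)$ refers to $\max\{\varepsilon,1/n\}\to0$.

**Instance.** Split $\{2,\dots,n\}$ into sets $S$ and $S'$ with $|S|=\lfloor n/2\rfloor$. Put $\kappa=1/|S|+1/|S^c|$ and $\alpha=\sigma\sqrt\kappa/2$. Both blocks are independent.

- Block $1$ has three classes $\{1\},S,S'$. Their masses under $\tilde p_1$ are $\frac12,\ 2\sigma,\ \frac12-2\sigma$. The first two have reference masses $\frac12-\alpha$ and $2\sigma e^{-\ell/100}$.
- Block $2$ has classes $S,S^c$, with $\tilde p_2(S)=\sigma$ and $\pi_2(S)=\sigma e^{-\ell/4}$.

The range of the cost is at most $0.26+o(1)$. The objective is a sum of one function of each block, which proves the claim about Sinkhorn updates.

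Block $1$ is minimized at $u^*=\ln(\tilde p_1/\pi_1)$. Block $2$ has a scalar coordinate $y$, as in Lemma 2. By (3), for $y\le\ell/8$ its summand is $-\sigma y+O(\omega)$, and its derivative lies in $[-\sigma,-\sigma+\omega]$.

**First step.** We have $\|g_1^0\|_2^2=(\frac{17}4+o(1))\kappa\sigma^2$ and $\|g_2^0\|_2^2=(1+o(1))\kappa\sigma^2$, so $I_0=1$. The decrease is $\Delta_0=(1+o(1))\sigma\ell/50$. Therefore
$$\bar D:=\kappa\sigma A_1=\big(\tfrac4{525}+o(1)\big)\ell,\qquad\bar Z:=\alpha A_1\asymp\ell\sqrt n .$$

Let $z=\zeta_1-u^*\in\mathbb R^n$, $Z=z(1)$ and $D=y(\zeta)-y(\eta)$. At time $1$ we have $Z=(1+o(1))\bar Z$, $D=(1+o(1))\bar D$, and $|z(j)|\le\ell/50$ for $j\ge2$.

**Induction.** We claim that, as long as $A\le1.05A_1$,
$$\eta_1=u^*,\qquad0.5\bar Z\le Z\le1.01\bar Z,\qquad\max_{j\ge2}|z(j)|\le\ell,$$
$$D\ge0.99\bar D,\qquad0\le y(\eta)\le y(\zeta)\le\kappa\sigma A .$$

Assume this at the current time. Along the search segment, the first marginal is proportional to $\tilde p_1e^{\beta z}$. Since $\ell=o(Z)$, for $\beta Z=o(1)$ we have
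$$g_1(1)=(1+o(1))\frac{\beta Z}4,\qquad g_1(j)=-(1+o(1))\,\tilde p_1(j)\frac{\beta Z}2\quad(j\ge2).$$
It follows that
$$\psi'(\beta)=(1+o(1))\frac{\beta Z^2}4-(1+o(1))\sigma D .$$
At the minimizer, $G:=g_1(1)=(1+o(1))\sigma D/Z$. Since $\sigma\bar D/\bar Z=4\alpha$, this gives $3\alpha\le G\le9\alpha$ and $\beta\asymp1/A_1$.

Because $\|g_2\|_2\le2\alpha$, block $1$ is selected again. Also $\Delta=(2+o(1))G^2$ and $\|g\|_2^2\asymp G^2$, so $a\asymp\sqrt A$. The step has the following effects:

- $Z$ decreases by $aG\le9\alpha a$, which totals at most $0.45\bar Z$ while $A\le1.05A_1$.
- Every other $z(j)$ changes by $O(aG/n)$, which totals $o(\ell)$.
- $D$ changes by $(1-o(1))a\kappa\sigma-\beta D$, which is positive because $\beta D=O(\kappa\sigma)$.
- $y(\eta)$ increases, and $y(\zeta)$ increases by at most $a\kappa\sigma$.

This proves the claim.

**Conclusion.** Each step increases $\sqrt A$ by $O(1)$. So the claim holds for $\Omega(\sqrt{A_1})=\Omega(\sqrt{n\ln n}/\varepsilon)$ iterations.

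Throughout these iterations $y\le\ell/50$. The second marginal of every tensor in $\mathcal H_t$ then gives $S$ mass at most $\omega$, whereas its target is $\sigma$. Comparison with $y=\ell/8$ shows that the dual error is at least $\sigma/10$. Thus the run is stalled. ∎

Lemma 1 and Theorems 6–8 give the main result.

**Theorem 9.** *For all $m\ge2$, $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, the worst-case number of iterations of Algorithm 1, in exact arithmetic and over instances with $\|C\|_\infty=1$, is*
$$\Theta\Big(\frac{m^{3/2}\sqrt{n\ln n}}{\varepsilon}\Big).$$

## V. Other Block Selection Rules

In both instances above, the Euclidean greedy rule keeps selecting the same block. We now show that in high dimension the line search can suppress the momentum whichever blocks are selected after the first step.

**Theorem 10.** *Let $m=4$, $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-7}$. There are an instance and a time $T\ge c\,\varepsilon^{-2}\ln n$ with the following property. If Step 2 is replaced by any sequence of blocks with $I_0=4$, then the run is stalled at time $T$.*

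*At the first step, block $4$ has the largest gradient in both the $1$-norm and the $2$-norm. It also gives the largest decrease of $\Phi$.*

The theorem therefore covers these three greedy rules. After relabeling the marginals, it also covers every rule whose first index is fixed in advance, including the cyclic rule.

*Proof.* **Instance.** Let $|S_k|=\lfloor n/2\rfloor$ for $k=1,2,4$, with common value $\kappa_k=\kappa\asymp1/n$. Let $|S_3|=1$, so that $\kappa_3\asymp1$.

On blocks $1$ and $2$, give each of the patterns $(1,0)$ and $(0,1)$ the constant cost that produces weight $1/2$. Give the other two patterns cost $1/2$. Set $q_1=q_2=\frac12+\sigma$.

Block $3$ is independent, with $q_3=\frac12$ and $\pi_3(S_3)=e^\tau/(1+e^\tau)$ for a parameter $\tau\in[0,\sigma\sqrt\kappa]$. Put $s=x_1-x_2$. On the region $|x_1|+|x_2|\le\ell/10$, the first three blocks contribute
$$\Phi\doteq f(s)-\sigma(x_1+x_2)+f(\tau+x_3)+\mathrm{const},\tag{12}$$
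and the corresponding formulas hold for the partial derivatives.

At the origin, $N\doteq2\kappa\sigma^2+\kappa_3f'(\tau)^2\asymp\kappa\sigma^2$. Add block $4$ by Lemma 3 with $\lambda=\ell/100$. Then $q_4>|G_4(0)|>1.4\sigma$, and the total cost is at most $0.51+o(1)$. Updating block $4$ decreases $\Phi$ by $\Omega(\sigma\ell)$, while any other block gives $O(\sigma^2)$. This proves the assertions about the first step.

**Normalization.** Put $M=\kappa A_1$. Then
$$M\asymp\frac\ell\sigma\asymp\frac{\ln n}{\varepsilon^2},\qquad\kappa M^3=O\big(n^{-1/7}\ln^3n\big)=o(1).$$
Define $s_*$ by $f'(s_*)=\sigma$, and let $\Delta_*=2\sigma s_*=(8+o(1))\sigma^2$. We track
$$v_k=x_k(\zeta)-x_k(\eta)\quad(k=1,2),\qquad y=\tau+x_3(\eta),$$
$$z=\tau+x_3(\zeta),\qquad w=\frac z{\sqrt{2\kappa_3\Delta_*A}} .$$
At time $1$ we have $z=\tau-A_1\kappa_3f'(\tau)$. So $w_1=0$ for $\tau=0$, and $|w_1|\asymp\sqrt M$ for $\tau=\sigma\sqrt\kappa$. Fix $\tau$ with $|w_1|=1$.

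We show that, for a small absolute constant $c_0$ and all $1\le t\le c_0M$,
$$\begin{gathered}0.9\le\frac{v_k}{M\sigma}\le1.1,\qquad|x_1(\eta)|+|x_2(\eta)|\le\frac\ell{100},\qquad|s(\eta)|\le1.1s_*,\\A\le2A_1,\qquad\frac14\le|w|\le2 .\end{gathered}\tag{13}$$
Put $\rho=\sigma\sqrt{\kappa M}$. Under (13) we have $|z|\asymp\rho/\kappa$, so $6M\sigma^2/|z|\le c_1\rho$ for an absolute constant $c_1$. We add the bound $|f'(y)|\le c_1\rho$ to the induction hypothesis. All these bounds hold at time $1$, where $v_k\doteq M\sigma$. The constants below do not depend on $c_0$.

**Line search.** For $\beta=O(\kappa)$, the coordinates $x_1$ and $x_2$ move by $O(\kappa M\sigma)=o(\sigma)$. In this range $|f'(s)|\le2\sigma$, and (12) gives
$$\psi'(\beta)=G_3(z-y)-P,\qquad G_3=f'\big(y+\beta(z-y)\big),$$
where
$$P\doteq\sigma(v_1+v_2)-f'(s)(v_1-v_2),\qquad M\sigma^2\le P\le3M\sigma^2 .$$
Here $|y|=O(\rho)=o(|z|)$. So $\psi'$ is positive when $\beta$ is a sufficiently large constant multiple of $\kappa$.

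Hence $\beta_t=O(\kappa)$, and $G_3(z-y)\ge P$ at $\theta$, with equality unless $\beta_t=0$. In both cases $G_3$ has the sign of $z$, and $\Omega(\rho)\le|G_3|\le c_1\rho$. The next value of $f'(y)$ is either $G_3$ or $0$, so the added hypothesis is preserved.

**Weights.** Whichever block is selected, $\Delta=O(\sigma^2)$. Also
$$\|g\|_2^2=\kappa_3G_3^2+O(\kappa\sigma^2)=\kappa_3G_3^2\big(1+O(1/M)\big).$$
Step 4 gives $a=O(1/\kappa)=O(A/M)$ and
$$a\kappa_3|G_3|=\sqrt{2\kappa_3\Delta A'}\,\big(1+O(1/M)\big).$$
Since $z'=z-a\kappa_3G_3$, it follows that
$$|w'|=\Big|\,|w|-\sqrt{\Delta/\Delta_*}\,\Big|+O(1/M).\tag{14}$$

**Possible decreases.** An update of block $1$ sets $s\doteq s_*$, and an update of block $2$ sets $s\doteq-s_*$. Before the first such update, $s$ starts from $0$. Otherwise $s$ moves only in the line searches, by $O(\kappa M^2\sigma)$ in total.

Up to negligible terms, the decreases for blocks $1$ and $2$ are $h(s)$ and $h(-s)$, where
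$$h(s)=f(s)-f(s_*)-\sigma(s-s_*).$$
The function $\sqrt h$ is Lipschitz with an absolute constant, because $h\ge0$ and $0\le h''\le1/4$. Moreover,
$$h(s_*)=0,\qquad h(-s_*)=\Delta_*,\qquad h(0)=\big(\tfrac14+o(1)\big)\Delta_* .$$
This gives the following cases.

| Selected block | $\sqrt{\Delta/\Delta_*}$ |
|---|---|
| the first selection from $\{1,2\}$ | $\frac12+o(1)$ |
| a block in $\{1,2\}$ different from the previous such selection | $1+O(\kappa M^2)$ |
| a block in $\{1,2\}$ equal to the previous such selection | $O(\kappa M^2)$ |
| block $3$ | $O(\sqrt{\kappa M})$ |
| block $4$ | $0$ |

Both $\kappa M^2$ and $\sqrt{\kappa M}$ are $o(1/M)$. By (14), $|w_t|$ is therefore within $o(1)+O(t/M)$ of $1$ until block $1$ or $2$ is first selected. Afterwards it is within the same distance of $1/2$.

Each step also changes $v_k$ and $x_k(\eta)$, for $k=1,2$, by $O(\sigma)$, and it changes $A$ by $O(A_1/M)$. Since $M\sigma\asymp\ell$, a sufficiently small $c_0$ closes the induction for (13).

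**Conclusion.** Let $T=\lfloor c_0M\rfloor$. By (12), $G_1+G_2\doteq-2\sigma$ at every point generating $\mathcal H_T$. Hence $\|\mathcal R\|_1\ge\sigma$ on $\mathcal H_T$.

Finally, compare $\eta^T$ with the point $x_1=x_2=\ell/20$, $x_3=-\tau$, $x_4=\lambda$. By (12) and (13), the dual error is at least $0.09\,\sigma-o(\varepsilon)>\varepsilon$. ∎

## VI. Conclusions

For $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, the algorithm of [5] has worst-case iteration complexity $\Theta(m^{3/2}\sqrt{n\ln n}/\varepsilon)$. The factor $\sqrt n$ is a property of the method, and it persists under any reweighting of the primal iterates. Theorem 10 shows that the usual alternative block rules do not give a dimension-free accelerated rate either.

These are worst-case statements about PD-AAM in exact arithmetic, and they do not restrict other algorithms such as those of [7]. The parameter interval in Lemma 5 may be exponentially short in $T$. It remains open whether the factor $m^{3/2}$ is also attained on instances that are stable under small perturbations, and what the exact complexity is under other block rules when $n<\varepsilon^{-7}$.
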